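# Which Ising Models Can Tolerate Unknown Noise?

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that each spin of an Ising model is observed after an independent sign flip, whose probability is unknown and varies from node to node. We ask which models are determined, together with their flip probabilities, by the noisy distribution once the noise is small enough. We answer this for every 3-connected graph on at least 15 nodes, with arbitrary real couplings and no bound on the degrees. Exceptions exist at every size, and they form exactly three families. In each family, up to signs and apart from at most two nodes, the couplings satisfy $\tanh 2J_{ij}=-\operatorname{cn}(s_i-s_j)$ for a Jacobi elliptic function. One exception is the law of the signs of the eigenvalues of a Gaussian orthogonal matrix given their absolute values. No ferromagnet is an exception. We also find all connected models on at least five nodes whose flip probabilities cannot be recovered even when the clean model is known.

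## 1 Introduction

Ising models are often fitted to the readings of unreliable sensors whose error rates have never been measured. Katiyar, Shah and Caramanis [1] studied this problem on trees. They showed that the noisy distribution determines the tree up to exchanges of leaves with their neighbors. Earlier, Bresler, Mossel and Sly [2] had observed that noise can make a path on three nodes look like a triangle.

Both ambiguities involve a node with at most two neighbors. One might expect ambiguity to disappear on large, well-connected graphs, where $O(n^2)$ unknowns must fit exponentially many probabilities. This suggests a basic question: which Ising models can tolerate *some* positive amount of unknown noise?

We show that no amount of size or connectivity guarantees this, and we list the models that fail.

**Key Contributions**

1. On 3-connected graphs with $n\ge 15$ nodes, every model outside three explicit families is identifiable under small unknown noise, among all Ising models on all graphs. Its Fisher information is nonsingular at every noise level (Theorem 1).
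2. Every model in the three families is unidentifiable under arbitrarily small noise. For odd $n$, even the graphs $K_n$ and $K_n$ minus an edge can be confused (Theorem 2).
3. On connected graphs with $n\ge5$ nodes, we determine exactly when the flip probabilities can be recovered from a known clean model, at any noise level (Theorem 3).
4. On any graph, singularity of the Fisher information can be decided in $O(n^3)$ arithmetic operations (Section 4).

## 2 Related Work

Goel, Kane and Klivans [3] learn general Ising models from flipped samples when the flip rates are known. Bresler, Mossel and Sly [2] recover bounded-degree graphs when the noise is weak relative to an assumed lower bound on the interactions. They do not recover the couplings or the rates.

For unknown and unequal noise, the tree result of [1] has been improved in sample complexity [4] and extended to larger alphabets [5, 6]. Zahin et al. [7] treat general graphs in the Gaussian case, recovering the arrangement of the 2-connected blocks but not the edges inside them. Our results concern the inside of such a block for binary variables. We know of no earlier classification there, and of no earlier appearance of the exceptional families in this problem.

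Several of our tools are classical. The link between Fisher information and local identifiability is in Rothenberg [8]. Our use of triples of nodes follows Lagrange's correspondence between spherical triangles and elliptic addition formulas; the formulas we need are in [9, Ch. 22]. Identity (12) is a form of the generating function of Schur's $Q$-functions [10, Ch. III]. Section 5 uses the splitting of a Vandermonde determinant into even and odd powers, as in Bornemann and La Croix [11]. Elliptic couplings also appear, for a different purpose, in Baxter's planar $Z$-invariant models and their frustrated versions [12].

## 3 Identifiability Result

**Problem Setup:** Let $V=[n]$ and
$$\mu_J(x)\propto\exp\Big(\sum_{i<j}J_{ij}x_ix_j\Big),\qquad x\in\{-1,1\}^V.$$
The graph $\mathbb G$ has an edge $ij$ when $J_{ij}\neq0$. Flipping each spin $i$ independently with probability $q_i\in[0,\frac12)$ gives the noisy distribution $\nu_{J,q}$.

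We call $J$ **robustly identifiable** if there is $q_{\max}>0$ such that, for all $q,q'\in[0,q_{\max}]^n$ and all couplings $J'$ on any graph,
$$\nu_{J',q'}=\nu_{J,q}\quad\Longrightarrow\quad (J',q')=(J,q).$$

Put
$$t_{ij}=-\tanh 2J_{ij}\in(-1,1)\quad(i\ne j),\qquad t_{ii}=1.$$
We write $t_i$ for the $i$-th row of this matrix, $t_i^S=\prod_{j\in S}t_{ij}$, and $x^S=\prod_{j\in S}x_j$. *Switching* a node means negating its spin, and hence its couplings. This does not affect identifiability. A set of nodes is *almost complete* if its non-edges form a matching.

### Exceptional Models

For any real $\gamma$, define the Jacobi functions by
$$\operatorname{sn}'=\operatorname{cn}\operatorname{dn},\quad \operatorname{cn}'=-\operatorname{sn}\operatorname{dn},\quad \operatorname{dn}'=-\gamma\operatorname{sn}\operatorname{cn},\qquad (\operatorname{sn},\operatorname{cn},\operatorname{dn})(0)=(0,1,1).$$
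Thus $\operatorname{cn}=\cos$ when $\gamma=0$, and $\operatorname{cn}=\operatorname{sech}$ when $\gamma=1$.

A set $B\subseteq V$ is **elliptic with modulus $\gamma$** if, after switching, there are real $s_i$ with
$$t_{ij}=\operatorname{cn}(s_i-s_j)\qquad(i,j\in B).$$
It is **hyperbolic** if $\gamma=1$. In that case we put $a_i=e^{s_i}$. These numbers are distinct, and $t_{ij}=2a_ia_j/(a_i^2+a_j^2)$.

Let $\mathcal O=\operatorname{span}(z,z^{-1})$ and $\mathcal E=\operatorname{span}(z^2,1,z^{-2})$. A model is **exceptional** if, after switching, it has one of the following forms.

- **Type I.** $n$ is even and $V$ is elliptic with $\gamma\ne1$.
- **Type II.** $V\setminus\{u\}$ is hyperbolic, and $t_{uj}=O(a_j)/E(a_j)$ for $j\ne u$, with nonzero $O\in\mathcal O$ and $E\in\mathcal E$.
- **Type III.** $V\setminus\{u,v\}$ is hyperbolic, and $t_{uj}=1/O_u(a_j)$ and $t_{vj}=1/O_v(a_j)$ for $j\neq u,v$, with $O_u,O_v\in\mathcal O$. The coupling $J_{uv}$ is arbitrary.

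If $V$ itself is hyperbolic, the model is of Type III for any choice of $u,v$.

### Model Assumptions

**Assumption 1.** $\mathbb G$ is 3-connected and $n\ge15$.

Some assumption of each kind is needed. Noise at a node of degree two can be absorbed into the triangle formed with its neighbors, because every positive sign-symmetric distribution on three spins is an Ising model. For $n=4$ there are ten unknowns and only seven free probabilities. We have not optimized the number 15.

### Limited unidentifiability of the problem

**Theorem 1.** *Suppose Assumption 1 holds and $J$ is not exceptional. Then the derivative of $(J,q)\mapsto\nu_{J,q}$, in all $\binom n2+n$ parameters, is injective at $(J,q)$ for every $q\in[0,\frac12)^n$. Equivalently, the Fisher information is nonsingular. Moreover, $J$ is robustly identifiable.*

**Proof.** The key observation is that the kernel of the derivative belongs to a sequence of linear spaces. Certain polynomials move vectors down this sequence, and positivity of the Ising distribution forces one of the spaces to be zero.

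For $U\subseteq V$ and $r\ge0$, let
$$\mathcal N_r(U)=\Big\{c\in\mathbb R^U:\ \sum_{i\in U}c_it_i^S=0\ \text{ for all }S\subseteq U\text{ with }|S|\in\{r,r+2,r+4,\dots\}\Big\}.$$
Also put
$$1-2q_i=e^{-2\lambda_i},\qquad w_i=\prod_{j\ne i}\cosh2J_{ij},\qquad \pi_i(x)=\prod_{j\ne i}(1+t_{ij}x_ix_j).$$

**Lemma 1 (Linearization).** *Along a path $(J,\lambda)$, let $c_i=-w_i\dot\lambda_i$. Then $\dot\nu=0$ if and only if*
$$\sum_{j<k}\dot J_{jk}x_jx_k-\sum_ic_i\pi_i(x)\quad\text{is constant in }x.\tag{1}$$
*In particular, the derivative is injective if and only if $\mathcal N_4(V)=0$.*

**Lemma 2 (Positivity).** *$\mathcal N_1(U)=0$ for every $U$.*

Both lemmas are proved in Appendix A.

For a polynomial $\Phi$, write $c\Phi$ for the vector with entries $c_i\Phi(t_i)$. We say that $\Phi$ *vanishes at node $i$* if $\Phi(t_i)=0$. Suppose $\Phi$ is multilinear in $(x_j)_{j\in A}$, where $A\subseteq U$, and its monomials have degrees in $\{d,d+2,\dots\}$ with $d\le r$. Directly from the definition,
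$$c\in\mathcal N_r(U)\ \text{ and }\ c\Phi=0\text{ on }A\quad\Longrightarrow\quad c\Phi\in\mathcal N_{r-d}(U\setminus A).\tag{2}$$

Now suppose $0\ne c\in\mathcal N_4(V)$, and let $D$ be its support, so that $c\in\mathcal N_4(D)$. We show that $J$ is exceptional.

#### The graph is almost complete

**Lemma 3.** *$V$ is almost complete, and $|V\setminus D|\le2$.*

**Lemma 4.** *Let $U$ be almost complete, $|U|\ge7$ and $r\in\{2,3,4\}$. A nonzero vector in $\mathcal N_r(U)$ has at most $r-2$ zero entries. Hence $\dim\mathcal N_r(U)\le r-1$.*

These are proved in Appendix B. In particular, $|D|\ge13$.

#### Condition for a set to be elliptic

For a triple of nodes, labeled $A=\{1,2,3\}$, let
$$g_1=t_{12}t_{13}-t_{23},\qquad g_2=t_{12}t_{23}-t_{13},\qquad g_3=t_{13}t_{23}-t_{12},$$
$$\Delta=\det(t_{ij})_{i,j\in A},\qquad \Pi=(1-t_{12}^2)(1-t_{13}^2)(1-t_{23}^2),\qquad\gamma_A=\Delta/\Pi.$$
Define
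$$\begin{aligned}F_A(x)&=\Delta x_1x_2x_3-g_2g_3x_1-g_1g_3x_2-g_1g_2x_3,\\ H_A(x)&=\Pi-\Delta+g_1g_2x_1x_2+g_1g_3x_1x_3+g_2g_3x_2x_3.\end{aligned}$$

**Lemma 5.** *$F_A$ and $H_A$ always vanish on $A$. Let $B$ be almost complete with $|B|\ge5$.*

*(a) $B$ is elliptic if and only if $F_A$ vanishes on $B$ for all triples $A\subset B$. In that case each $H_A$ also vanishes on $B$, and each $\gamma_A$ equals the modulus.*

*(b) If $B$ is elliptic, $B\cup\{u\}$ is almost complete, and $F_A,H_A$ vanish at $u$ for all triples $A\subset B$, then $B\cup\{u\}$ is elliptic.*

The proof is in Appendix C.

For a triple $A\subset D$, rule (2) gives $cF_A\in\mathcal N_3(D\setminus A)$ and $cH_A\in\mathcal N_4(D\setminus A)$. Lemma 4 then gives a dichotomy:

- $F_A$ vanishes on all of $D$, or at no more than one node of $D\setminus A$.
- $H_A$ vanishes on all of $D$, or at no more than two nodes of $D\setminus A$.

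Call $A$ *bad* if $F_A$ does not vanish on all of $D$. Suppose $A_1,A_2,A_3$ are disjoint bad triples. All monomials of $F_{A_1}F_{A_2}F_{A_3}$ have odd degree at least three. By (2) and Lemma 2, this product vanishes at each of the remaining $|D|-9\ge4$ nodes. But each factor vanishes at no more than one of them, a contradiction.

Deleting a maximal family of disjoint bad triples therefore leaves at least seven nodes that contain no bad triple. By Lemma 5(a) they form an elliptic set. Let $B\subseteq D$ be a maximal elliptic set containing them. For each triple $A\subset B$, both $F_A$ and $H_A$ vanish at four or more nodes outside $A$, and hence on all of $D$. Lemma 5(b) now gives $B=D$. So $D$ is elliptic.

#### The remaining nodes

**Lemma 6.** *Let $D$ be almost complete and elliptic with modulus $\gamma$, and let $m=|D|\ge5$.*

*(a) If $\gamma\ne1$, then $\mathcal N_3(D)=0$ and $\mathcal N_4(D)=\mathcal N_2(D)=\mathcal N_0(D)$. The last space is nonzero if and only if $m$ is even.*

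*(b) If $\gamma=1$, put $\kappa_i=\prod_{j\in D\setminus\{i\}}\frac{a_i^2+a_j^2}{a_i^2-a_j^2}$. The vector $(\kappa_if(a_i))_{i\in D}$ lies in $\mathcal N_2(D)$, $\mathcal N_3(D)$ or $\mathcal N_4(D)$ when $f$ is constant, in $\mathcal O$ or in $\mathcal E$, respectively. For $m\ge7$, these spaces contain no other vectors.*

The proof is in Appendix D.

For each $u\notin D$, rule (2) gives $cx_u\in\mathcal N_3(D)$. This vector is nonzero because $V$ is almost complete. If $\gamma\ne1$, Lemma 6(a) therefore forces $D=V$ and $n$ even, which is Type I.

If $\gamma=1$, there are three cases.

- $D=V$. The model is hyperbolic, and hence of Type III.
- $V\setminus D=\{u\}$. Then $c_j=\kappa_jE(a_j)$ and $c_jt_{uj}=\kappa_jO(a_j)$, which is Type II.
- $V\setminus D=\{u,v\}$. Then $c_jt_{uj}=\kappa_jO_1(a_j)$ and $c_jt_{vj}=\kappa_jO_2(a_j)$. Also $0\ne cx_ux_v\in\mathcal N_2(D)$, so $c_jt_{uj}t_{vj}=C\kappa_j$ with $C\neq0$. Dividing gives $t_{uj}=C/O_2(a_j)$ and $t_{vj}=C/O_1(a_j)$, which is Type III.

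So the derivative is injective whenever $J$ is not exceptional.

Finally, $\nu_{J,q}$ extends smoothly to negative $q_i$, so the parametrization is injective on a neighborhood of $(J,0)$. Let $T_q$ be the invertible noise operator. If $\nu_{J',q'}=\nu_{J,q}$, then $\mu_{J'}=T_{q'}^{-1}T_q\mu_J$, which tends to $\mu_J$ uniformly as $q_{\max}\to0$. The entries of $J'$ are Fourier coefficients of $\log\mu_{J'}$, so $J'$ tends to $J$. For small $q_{\max}$, both parameter pairs thus lie in that neighborhood, and they coincide. ∎

**Theorem 2.** *Suppose Assumption 1 holds and $J$ is exceptional. For every $q\in(0,\frac12)^n$, there is a nonconstant curve through $(J,q)$ on which the noisy distribution is constant. Hence $J$ is not robustly identifiable. Moreover:*

*(a) In Type I only $q$ moves, and for small $q_{\max}$ the couplings are still determined.*

*(b) In Types II and III the couplings move.*

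*(c) In Type III with $n$ odd, $J_{uv}$ moves. In particular, a model on $K_n$ minus an edge and a model on $K_n$ can have the same noisy distribution under arbitrarily small noise.*

The curves are constructed in Appendix E.

**Corollary.** *Under Assumption 1, $J$ is robustly identifiable if and only if it is not exceptional. This holds for every ferromagnet, at any temperature, and whenever some node has two non-neighbors.*

**Proof.** The first statement combines Theorems 1 and 2. The case of two non-neighbors follows from Lemma 3.

For ferromagnets, it suffices to find in any elliptic set of five nodes a triple with $t_{ij}t_{ik}t_{jk}>0$, that is, $J_{ij}J_{ik}J_{jk}<0$. Switching does not change this product. If $\gamma\ge1$, then $\operatorname{cn}>0$ and any triple works. If $\gamma<1$, let $K$ be the first positive zero of $\operatorname{cn}$. Since $\operatorname{cn}(s+2K)=-\operatorname{cn}s$, switching puts every $s_i$ in $[0,2K)$. Three of them lie together in $[0,K)$ or in $[K,2K)$, and these form the required triple. ∎

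**External fields.** Encode the fields as couplings to an extra node $0$, whose flip probability is known to be zero. Suppose the enlarged graph satisfies Assumption 1. A kernel vector now has $c_0=0$, so the proof of Theorem 1 forces Type II or III with $u=0$. Conversely, the curves in Appendix E keep $q_u$ fixed. These are therefore exactly the exceptions with fields.

When the clean model is known, connectedness is enough and the answer holds at every noise level.

**Theorem 3.** *Let $\mathbb G$ be connected and $n\ge5$. The map $q\mapsto\nu_{J,q}$ fails to be injective on $[0,\frac12)^n$ if and only if $V$ is elliptic and either $n$ is even or $\gamma=1$.*

The proof is in Appendix F.

The threshold $q_{\max}$ in Theorem 1 depends on the model, and we do not estimate it. When $J$ is unknown and the noise is large, Theorem 1 gives local identifiability only. It does not exclude distant solutions.

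## 4 Algorithm

The entries of the Fisher information are sums over $2^n$ configurations. Lemma 1 lets us test its singularity, on any graph, without computing them.

1. For each pair $i,k$, including $i=k$, put $z_j=t_{ij}t_{kj}$ for $j\in V$ and compute
$$M_{ik}=\tfrac12\prod_j(1+z_j)+\tfrac12\prod_j(1-z_j)-1-\tfrac12\Big[\Big(\sum_jz_j\Big)^2-\sum_jz_j^2\Big].$$
2. Report that the Fisher information is singular exactly when $\det M=0$.

The entry $M_{ik}$ is the sum of $t_i^St_k^S$ over sets $S$ of even size at least four. So $M$ is a Gram matrix with kernel $\mathcal N_4(V)$, which proves correctness. Given $t$, the test takes $O(n^3)$ arithmetic operations. Under Assumption 1 it decides robust identifiability.

## 5 An Explicit Example

Fix $0<a_1<\dots<a_n$ and let
$$\mu_a(x)\propto\prod_{i<j}|a_jx_j-a_ix_i|.$$
This is the law of the signs of the eigenvalues of a Gaussian orthogonal ensemble matrix, given that their absolute values are the $a_i$. It is the hyperbolic Ising model, with $\tanh J_{ij}=-a_i/a_j$ for $i<j$. Its unidentifiability can be checked directly.

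Let $W$ be the set of even indices, and let $\operatorname{Van}(R)=\prod_{i<j\in R}(a_j^2-a_i^2)$. The product above equals $x^W\det[(a_ix_i)^{k-1}]$. Laplace expansion along the columns with odd powers gives
$$\mu_a(x)\propto\sum_{|R|=|W|}\pm\operatorname{Van}(R)\operatorname{Van}(V\setminus R)\,a^R\,x^{R\triangle W},$$
with signs that do not depend on $a$. Put $\epsilon_i=(-1)^{i+1}$. Dividing by the term $R=W$ shows that the noisy moments are
$$\mathbb E_\nu[x^S]=C_S\prod_{i\in S}(1-2q_i)\,a_i^{\epsilon_i},$$
where $C_S$ depends only on the differences $a_j^2-a_i^2$. Hence, for $q\in(0,\frac12)^n$ and all small $\tau$, the parameters
$$a_i'=\sqrt{a_i^2+\tau},\qquad 1-2q_i'=(1-2q_i)(a_i/a_i')^{\epsilon_i}$$
give the same noisy distribution. Every coupling changes when $\tau\ne0$.

The choice $a_j=\rho^{-j}$ gives $\tanh J_{ij}=-\rho^{|i-j|}$. So exceptional models exist at arbitrarily high temperature, with exponentially decaying interactions.

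## Appendix A: Proofs of Lemmas 1 and 2

Let $\sigma_i$ act on functions by flipping $x_i$. Since $e^{-2Jy}=\cosh 2J\,(1-y\tanh2J)$ for $y=\pm1$, and $t_{ii}=1$, we have
$$\sigma_i\mu=w_i\pi_i\mu,\qquad \pi_i=\sum_{|S|\text{ even}}t_i^Sx^S,\qquad x_i\pi_i=\sum_{|S|\text{ odd}}t_i^Sx^S.\tag{3}$$

**Lemma 1.** The noise operator is $T_q=\exp\big(\sum_i\lambda_i(\sigma_i-I)\big)$. Differentiating $\nu=T_q\mu$ and using (3) gives $\dot\nu=T_q(\mu\psi)$, where $\psi$ is the function in (1) plus a constant. The operator $T_q$ is invertible and preserves total mass, and $\dot\nu$ has mass zero. So $\psi$ has $\mu$-mean zero, and $\dot\nu=0$ exactly when $\psi$ is constant.

By (3), this means that $c\in\mathcal N_4(V)$ and $\dot J_{jk}=\sum_ic_it_{ij}t_{ik}$. ∎

**Lemma 2.** Apply (3) to the Ising model $\mu$ with the couplings inside $U$. If $0\ne c\in\mathcal N_1(U)$, then $\theta_i=c_i/w_i$ satisfies
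$$\sum_i\theta_iR_i\mu=0,\qquad\text{where }(R_if)(x)=x_i\,(\sigma_if)(x).$$
The operators $R_i$ commute and satisfy $R_i^2=-I$. Rescale $\theta$ so that $\max_i|\theta_i|=|\theta_k|=\pi/2$. Exponentiating gives
$$\mu(x)=\sum_{S\subseteq U}\ \prod_{i\notin S}\cos\theta_i\ \prod_{i\in S}(x_i\sin\theta_i)\cdot\mu(x\text{ flipped on }S).$$
Choose $x$ with $x_k\sin\theta_k=-1$ and $x_i\sin\theta_i\ge0$ for $i\ne k$. Terms with $k\notin S$ are zero, and terms with $k\in S$ are nonpositive. This contradicts $\mu(x)>0$. ∎

## Appendix B: Proofs of Lemmas 3 and 4

**Lemma 3.** Suppose $i\in D$ has distinct neighbors $u,v,k$. Then one of these three lies in $D$ and is adjacent to the other two. Otherwise $c\,x_ux_vx_k$ would be zero on $\{u,v,k\}$, and hence zero everywhere by (2) and Lemma 2, although its entry at $i$ is nonzero.

Call a pair $\{u,v\}$ *open* if it is a non-edge or if both nodes lie outside $D$. The previous paragraph shows, on any graph:

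> $(*)$ If $i\in D$ is a common neighbor of an open pair $\{u,v\}$, then every other neighbor of $i$ lies in $D$ and is also a common neighbor of $u$ and $v$.

*Case 1: some open pair has a common neighbor in $D$.* The graph $\mathbb G-\{u,v\}$ is connected. So $(*)$ shows that all its nodes lie in $D$ and are adjacent to both $u$ and $v$.

If such a node $k$ has a non-neighbor, then it has one, $l$, at distance two in $\mathbb G-\{u,v\}$. The same argument applied to $\{k,l\}$ shows that $l$ is its only non-neighbor. Hence $V$ is almost complete.

*Case 2: no open pair has a common neighbor in $D$.* Then the closed neighborhood $N[i]$ of each $i\in D$ is a clique with at most one node outside $D$. Every $k\in N[i]\cap D$ has $N[k]=N[i]$. Since $\mathbb G$ is connected and has no cut node, $N[i]=V$. ∎

**Lemma 4.** Let $Z$ be any set of $r-1$ zeros of $c$. By (2) and Lemma 2, $c\,x^Z=0$. So every node of the support has a non-neighbor in $Z$.

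If such a $Z$ exists, the support therefore has at most $r-1$ nodes, and there are at least $|U|-r+1\ge r$ zeros. Given $i$ in the support, we can then choose $Z$ to contain no non-neighbor of $i$, a contradiction. ∎

## Appendix C: Proof of Lemma 5

Switching leaves $\gamma_A$ unchanged and changes $F_A(t_i)$ and $H_A(t_i)$ at most by a sign. We may therefore switch freely.

### C.1 Identities for a triple

Fix $A=\{1,2,3\}$ and put
$$h=t_{12},\quad\phi(x)=x_1x_2-h,\quad P(x)=(1-x_1^2)(1-x_2^2),\quad Q(x)=P(t_3)\phi(x)^2-g_3^2P(x).$$
Then $g_3=\phi(t_3)$, and expansion gives
$$\Delta=P(t_3)-g_3^2,\qquad g_1g_2=h\Delta+(1-h^2)g_3,\qquad \Pi-\Delta+hg_1g_2=(1-h^2)t_{13}t_{23}g_3.$$
The first identity says that
$$\phi(t_3)^2=\big(1-\gamma_A(1-h^2)\big)P(t_3).\tag{4}$$
So for any fourth node, $Q(t_4)=0$ if and only if $\gamma_{123}=\gamma_{124}$. The other two identities give
$$\begin{aligned}F_A&=x_3\big[\Delta\phi(x)-(1-h^2)g_3\big]-g_3(g_2x_1+g_1x_2),\\ H_A&=x_3\,g_3(g_1x_1+g_2x_2)+g_1g_2\phi(x)+(1-h^2)t_{13}t_{23}g_3.\end{aligned}\tag{5}$$
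Both vanish at $t_3$, because
$$g_2t_{13}+g_1t_{23}=\Delta-(1-h^2),\qquad g_1t_{13}+g_2t_{23}+g_1g_2=-(1-h^2)t_{13}t_{23}.$$
By symmetry, both vanish on $A$.

The expression $g_2t_{14}+g_1t_{24}=h(t_{23}t_{14}+t_{13}t_{24})-t_{13}t_{14}-t_{23}t_{24}$ is symmetric in nodes 3 and 4. So (5) yields
$$\phi(t_4)F_{123}(t_4)-\phi(t_3)F_{124}(t_3)=t_{34}\,Q(t_4).\tag{6}$$

We also have
$$H_A\,\partial_3F_A-F_A\,\partial_3H_A=g_1g_2\,Q.\tag{7}$$
Indeed, both sides are combinations of $(x_1x_2)^2$, $x_1^2+x_2^2$, $x_1x_2$ and $1$. On both sides the first two coefficients are $\Delta g_1g_2$ and $g_1g_2g_3^2$. Both sides vanish at $t_1$ and $t_3$, where the values of $x_1x_2$ differ by $g_3$. This proves (7) for $g_3\ne0$, and continuity gives the general case.

In an almost complete triple, at most one $g_i$ is zero. For example, $g_1=g_2=0$ would force $t_{13}=t_{23}=0$.

**Claim.** *If $A$ is almost complete, $g_3\ne0$ and $(x_1,x_2)\ne(0,0)$, then at most one $x_3$ satisfies $F_A=H_A=0$.*

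Otherwise both expressions in (5) vanish identically in $x_3$. Then $g_2x_1+g_1x_2=g_1x_1+g_2x_2=0$, so
$$0=g_1^2-g_2^2=(1-h^2)(t_{23}^2-t_{13}^2).$$
After switching, $t_{13}=t_{23}=y\ne0$. Now
$$0=y^2\,\partial_3F_A+H_A|_{x_3=0}=2y^2(1-y^2)(1-h)\,\phi(x).$$
Thus $\phi(x)=0$, and $\partial_3F_A=0$ gives $g_3=0$. This contradiction proves the claim.

### C.2 Elliptic sets satisfy the equations

The Jacobi functions satisfy $\operatorname{sn}^2+\operatorname{cn}^2=\operatorname{dn}^2+\gamma\operatorname{sn}^2=1$. They are therefore defined for all real $(s,\gamma)$ and are jointly real-analytic. So polynomial identities among them extend from $0<\gamma<1$ to all real $\gamma$. We use the addition formulas [9]
$$\operatorname{cn}(y-z)=\operatorname{cn}y\operatorname{cn}z+\operatorname{sn}y\operatorname{sn}z\operatorname{dn}(y-z),\tag{8}$$
$$(1-\gamma\operatorname{sn}^2y\operatorname{sn}^2z)\operatorname{cn}(y\pm z)=\operatorname{cn}y\operatorname{cn}z\mp\operatorname{sn}y\operatorname{sn}z\operatorname{dn}y\operatorname{dn}z.\tag{9}$$

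Let $t_{ij}=\operatorname{cn}(s_i-s_j)$ on $A$. Equations (4) and (8) give $\gamma_A=\gamma$. Put $x_j(s)=\operatorname{cn}(s-s_j)$. We show that
$$F_A(x(s))=H_A(x(s))=0\quad\text{for all real }s.\tag{10}$$

By analyticity, we may take $0<\gamma<1$ and the $s_j$ distinct modulo $2K$, where $K,K'$ are the usual quarter periods. Modulo $2K$ and $2\mathrm iK'$, the only zero of $\operatorname{sn}$ is at $0$, and the only pole of $\operatorname{sn}$ or $\operatorname{cn}$ is at $\mathrm iK'$. All of these are simple. A shift by $2K$ negates both functions, while a shift by $2\mathrm iK'$ negates only $\operatorname{cn}$.

Let $p(s)=\prod_{j\in A}\operatorname{sn}(s-s_j)$. Since $F_A$ and $H_A$ are multilinear and vanish at $\pm t_j$ for $j\in A$, the quotients $F_A(x(s))/p(s)$ and $H_A(x(s))/p(s)$ are entire. They are doubly periodic up to sign, and hence constant. The first changes sign under the shift by $2\mathrm iK'$, and the second under the shift by $2K$. So both are zero.

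### C.3 The equations force an elliptic set

Assume that $F_A$ vanishes on $B$ for every triple $A\subset B$. By C.2, this also holds in part (b). Let $U=B$ in part (a) and $U=B\cup\{u\}$ in part (b). We show that $U$ is elliptic.

*Step 1: all triples in $B$ have the same modulus $\gamma$.* By (6), $\gamma_{123}=\gamma_{124}$ whenever $t_{34}\ne0$. If $t_{34}=0$, pass through a fifth node, which is adjacent to both 3 and 4. Any two triples are linked by such replacements.

*Step 2: each $H_A$ vanishes on $B$.* Let $x=t_i$ with $i\in B\setminus A$. By Step 1, $Q(x)=0$ for every ordering of $A$.

If some $g_j$ is zero, say $g_3$, then $\phi(x)=0$, and (5) gives $H_A(x)=0$. Suppose instead that no $g_j$ is zero and $H_A(x)\neq0$. By (7), all partial derivatives of $F_A$ vanish at $x$. Thus $\Delta x_jx_k=g_jg_k\ne0$ for all pairs in $A$. Then $F_A(x)=-2\Delta x_1x_2x_3\ne0$, a contradiction.

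*Step 3: choosing a base pair.* Call a pair $jk$ in $B$ *flat* if $\gamma(1-t_{jk}^2)=1$. By (4), for any third node $i\in B$, this is equivalent to $t_{ij}t_{ik}=t_{jk}$. At most one $g_j$ vanishes in each triple, so the flat pairs form a matching.

Since $|B|\ge5$, we can choose nodes $1,2,3\in B$ with $t_{12}\ne0$ and no flat pair among them. In part (b), identity (7) for this triple gives $\gamma_{12u}=\gamma$. So in both parts,
$$\gamma_{12i}=\gamma\quad\text{and}\quad\phi(t_i)\ne0\qquad\text{for all }i\in U\setminus\{1,2\}.$$

*Step 4: choosing the $s_i$.* The range of $\operatorname{cn}$ is $[-1,1]$ for $\gamma<1$, $(0,1]$ for $\gamma=1$, and $[\sqrt{1-1/\gamma},1]$ for $\gamma>1$. So it contains every $y\in(0,1)$ with $\gamma(1-y^2)\le1$. By (4), it contains $|t_{jk}|$ for every edge $jk$ of a triple $\{1,2,i\}$. After switching node 2 if necessary, write $h=\operatorname{cn}(s_1-s_2)$.

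For each other node $i$, one of $t_{1i},t_{2i}$ is nonzero. Suppose it is $t_{1i}$, the other case being symmetric. After switching $i$ if necessary, $t_{1i}=\operatorname{cn}y$ for some $y$. By (4), $z=t_{2i}$ solves
$$(z\operatorname{cn}y-h)^2=\operatorname{dn}^2(s_1-s_2)\operatorname{sn}^2y\,(1-z^2).$$
The leading coefficient of this quadratic is $1-\gamma\operatorname{sn}^2y\operatorname{sn}^2(s_1-s_2)\ge\operatorname{cn}^2y>0$. By the quadratic formula and (9), its roots are $\operatorname{cn}(s_1-s_2\pm y)$. One choice of $s_i=s_1\pm y$ therefore gives
$$t_{1i}=\operatorname{cn}(s_i-s_1),\qquad t_{2i}=\operatorname{cn}(s_i-s_2).$$

*Step 5: the other entries.* Take distinct $i,j\in U\setminus\{1,2\}$, labeled so that $i\in B$. Fix $(x_1,x_2)=(t_{1j},t_{2j})\neq(0,0)$. The system $F_{12i}=H_{12i}=0$ is solved by $x_i=t_{ij}$, by the hypotheses and Step 2. It is also solved by $x_i=\operatorname{cn}(s_j-s_i)$, by (10). The Claim shows that these two values are equal. ∎

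## Appendix D: Proof of Lemma 6

**(a)** Let $c\in\mathcal N_r(D)$ with $r\in\{2,3,4\}$, and let $|S|=r-2$. Choose a triple $A\subset D$ disjoint from $S$. The polynomial $H_A$ vanishes on $D$. It is the constant $(1-\gamma)\Pi$ plus quadratic terms. Therefore
$$0=\sum_ic_iH_A(t_i)\,t_i^S=(1-\gamma)\,\Pi\sum_ic_it_i^S.$$
So $\mathcal N_r(D)=\mathcal N_{r-2}(D)$. In particular, $\mathcal N_3(D)=0$ by Lemma 2.

Suppose $m$ is odd, and fix $i\in D$. The flat pairs form a matching and $m-1\ge4$, so $D\setminus\{i\}$ can be partitioned into pairs $jk$ that are not flat. The even multilinear polynomial $\prod(x_jx_k-t_{jk})$, taken over these pairs, vanishes at every node of $D$ except $i$. Hence $c_i=0$ for every $c\in\mathcal N_0(D)$.

Suppose $m$ is even. For $0<\gamma<1$ and even $|S|$, the function
$$\prod_{j\in S}\operatorname{cn}(s-s_j)\Big/\prod_{j\in D}\operatorname{sn}(s-s_j)$$
has periods $2K$ and $2\mathrm iK'$. Modulo these, its only poles are the $s_i$. Its residues sum to zero, so
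$$\sum_{i\in D}\frac{t_i^S}{\prod_{j\ne i}\operatorname{sn}(s_i-s_j)}=0.\tag{11}$$
After clearing denominators, this extends to every real $\gamma$. The denominators are nonzero because $|t_{ij}|<1$. So $\mathcal N_0(D)\ne0$.

**(b)** Put $\ell_i=a_ix_i$, $L_\pm=\sum_{i\in D}\ell_i^{\pm1}$ and $\eta=(-1)^{m+1}$. Let $\pi_i^D$ be $\pi_i$ with the product restricted to $D$. Then
$$\kappa_i\pi_i^D=\prod_{j\ne i}\frac{\ell_i+\ell_j}{\ell_i-\ell_j}.$$
Let $f=\sum_{k=-2}^2f_kz^k$ and $R(z)=\prod_{j\in D}\frac{z+\ell_j}{z-\ell_j}$. The residue of $f(z)R(z)/(2z)$ at $\ell_i$ is $\kappa_if(\ell_i)\pi_i^D$. The expansions of $R$ at infinity and at zero are
$$1+2L_+z^{-1}+2L_+^2z^{-2}+\cdots\qquad\text{and}\qquad-\eta\,(1+2L_-z+2L_-^2z^2+\cdots).$$
The residue theorem gives
$$\sum_{i\in D}\kappa_if(\ell_i)\pi_i^D=\tfrac{1+\eta}2f_0+f_1L_++\eta f_{-1}L_-+f_2L_+^2+\eta f_{-2}L_-^2.\tag{12}$$
The right side has degree at most 0, 1 or 2 in $x$ when $f$ is constant, in $\mathcal O$ or in $\mathcal E$, respectively. By (3), this proves the three inclusions.

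Since the $a_i$ are distinct and positive, the resulting spaces have dimensions 1, 2 and 3. For $m\ge7$, Lemma 4 shows that the inclusions are equalities. ∎

## Appendix E: Proof of Theorem 2

**Type I.** By Lemma 6(a), there is a nonzero $c\in\mathcal N_2(V)$. Keep $J$ fixed and let $\dot\lambda_i=-c_i/w_i$. Then (1) holds along this whole line, so $\nu$ is constant on it.

By Lemmas 4 and 6(a), a nonzero vector in $\mathcal N_4(V)=\mathcal N_2(V)$ has no zero entry. So the map $(J,\lambda)\mapsto(\nu,\lambda_1)$, defined for all real $\lambda$, has injective derivative at $(J,0)$ and is injective nearby.

Suppose $\nu_{J',q'}=\nu_{J,q}$ with $q,q'$ small. As in Theorem 1, $J'$ is close to $J$. Slide $\lambda$ along the line above until $\lambda_1=\lambda_1'$. Local injectivity now gives $J'=J$.

**Types II and III.** We construct a flow on the parameters of each family that satisfies (1) at all times. Let $D$ be the hyperbolic set, and keep the notation of Appendix D. Inside $D$,
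$$J_{ij}=\tfrac12\log\frac{|a_i-a_j|}{a_i+a_j}.$$
For coefficients $f_{\pm2}$ specified below, let
$$\dot a_j=\xi(a_j),\qquad\xi(z)=2f_2z^3-2\eta f_{-2}z^{-1}.$$
Then
$$\dot J_{ij}=\frac{a_j\dot a_i-a_i\dot a_j}{a_i^2-a_j^2}=2f_2a_ia_j+\frac{2\eta f_{-2}}{a_ia_j},$$
which is the coefficient of $x_ix_j$ in (12). It remains to match the couplings that involve $u$ or $v$.

*Type II.* Put $f=E+O$, $c_j=\kappa_jE(a_j)$ for $j\in D$, and $c_u=0$. Then
$$c_j\pi_j=\kappa_j\big(E(\ell_j)+x_uO(\ell_j)\big)\pi_j^D.$$
By (12), condition (1) requires $\dot J_{uj}=b(a_j)$, where $b(z)=f_1z+\eta f_{-1}z^{-1}$. Let
$$\dot f=-\xi f'+\big(4f_2z^2+4\eta f_{-2}z^{-2}-2b\big)f.$$
The terms in $z^{\pm4}$ and $z^{\pm3}$ cancel, so this is a differential equation for the five coefficients of $f$. Since $\xi$ and $b$ are odd,
$$\frac d{d\tau}\log|f(\pm a_j)|=4f_2a_j^2+4\eta f_{-2}a_j^{-2}\mp2b(a_j).$$
As $J_{uj}=\frac14\log\big(f(-a_j)/f(a_j)\big)$, we obtain $\dot J_{uj}=b(a_j)$.

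*Type III.* Write $O_u=\alpha_uz+\beta_uz^{-1}$, and similarly for $v$. Put $c_j=\kappa_jO_u(a_j)O_v(a_j)$ for $j\in D$, and $c_u=c_v=0$. Then
$$c_j\pi_j=\kappa_j\big(O_u(\ell_j)+x_u\big)\big(O_v(\ell_j)+x_v\big)\pi_j^D.$$
Apply (12) to $f=(O_u+x_u)(O_v+x_v)$, which has $f_2=\alpha_u\alpha_v$ and $f_{-2}=\beta_u\beta_v$. With $b_v(z)=\alpha_vz+\eta\beta_vz^{-1}$, and $b_u$ defined likewise, condition (1) requires
$$\dot J_{uj}=b_v(a_j),\qquad\dot J_{vj}=b_u(a_j),\qquad\dot J_{uv}=\tfrac{1+\eta}2.$$
The last equation can simply be imposed, because $J_{uv}$ is a free parameter. For the first, let
$$\dot O_u=-\xi O_u'+2(O_u^2-1)\,b_v.$$
The right side is odd and its terms in $z^{\pm3}$ cancel, so it lies in $\mathcal O$. Since $J_{uj}=\frac14\log\frac{O_u(a_j)-1}{O_u(a_j)+1}$, we obtain $\dot J_{uj}=b_v(a_j)$. Define $\dot O_v$ symmetrically.

In both types, the differential equations have a solution for a short time, and the strict inequalities on the parameters persist. Set $\dot\lambda_j=-c_j/w_j$ along this solution. By Lemma 1, $\nu$ is constant.

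The couplings move, because a nonzero element of $\mathcal O$ has at most one positive zero. In Type III with $n$ odd, $m=n-2$ is odd, so $\dot J_{uv}=1$. Starting from a hyperbolic model with the edge $uv$ deleted proves the last statement of (c). ∎

## Appendix F: Proof of Theorem 3

Put $\theta=\lambda-\lambda'$. Then $\nu_{J,q}=\nu_{J,q'}$ if and only if $\exp\big(\sum_i\theta_i(\sigma_i-I)\big)$ fixes $\mu_J$. The exponent is a real symmetric operator, so this holds if and only if the exponent annihilates $\mu_J$. As in Lemma 1, that is equivalent to $(w_i\theta_i)_i\in\mathcal N_2(V)$. So injectivity fails exactly when $\mathcal N_2(V)\ne0$.

For the models in the statement, (11) and (12) give a nonzero vector in $\mathcal N_2(V)$. Conversely, let $0\ne c\in\mathcal N_2(V)$.

If $c_u=0$, then $cx_u=0$ by (2) and Lemma 2, so $c$ vanishes at every neighbor of $u$. Since $\mathbb G$ is connected, $c$ has no zero entry.

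Next we show that $V$ is almost complete. Let $u,v$ be at distance two, and let $C$ be the set of their common neighbors. Since $\mathcal N_2(V)\subseteq\mathcal N_4(V)$, statement $(*)$ shows that no node of $C$ has a neighbor outside $C\cup\{u,v\}$.

Suppose some $k\notin C$ is adjacent to $u$, and take $i\in C$. Then $i$ and $k$ are non-adjacent, and $u$ is their only common neighbor. The equation for $S=\{i,k\}$ reads $c_ut_{ui}t_{uk}=0$, a contradiction. The same holds for $v$, so $V=C\cup\{u,v\}$. Any node with a non-neighbor has one at distance two, and therefore has exactly one. So $V$ is almost complete.

Finally, $cF_A\in\mathcal N_1(V\setminus A)=0$ for every triple $A$. So every $F_A$ vanishes on $V$, and $V$ is elliptic by Lemma 5(a). By Lemma 6(a), either $n$ is even or $\gamma=1$. ∎

## References

[1] A. Katiyar, V. Shah, C. Caramanis. Robust estimation of tree structured Ising models. arXiv:2006.05601.

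[2] G. Bresler, E. Mossel, A. Sly. Reconstruction of Markov random fields from samples: some observations and algorithms. APPROX-RANDOM, 2008. arXiv:0712.1402.

[3] S. Goel, D. M. Kane, A. R. Klivans. Learning Ising models with independent failures. arXiv:1902.04728.

[4] A. Tandon, A. H. J. Yuan, V. Y. F. Tan. SGA: a robust algorithm for partial recovery of tree-structured graphical models with noisy samples. arXiv:2101.08917.

[5] M. Casanellas, M. Garrote-López, P. Zwiernik. Robust estimation of tree structured models. arXiv:2102.05472.

[6] A. Katiyar, S. Basu, V. Shah, C. Caramanis. Recoverability landscape of tree structured Markov random fields under symmetric noise. AISTATS, 2022.

[7] A. Zahin, R. Anguluri, L. Sankar, O. Kosut, G. Dasarathy. Robust model selection of Gaussian graphical models. arXiv:2211.05690.

[8] T. J. Rothenberg. Identification in parametric models. *Econometrica* 39, 1971.

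[9] E. T. Whittaker, G. N. Watson. *A Course of Modern Analysis*, 4th ed. Cambridge University Press, 1927.

[10] I. G. Macdonald. *Symmetric Functions and Hall Polynomials*, 2nd ed. Oxford University Press, 1995.

[11] F. Bornemann, M. La Croix. The singular values of the GOE. arXiv:1502.05946.

[12] B. de Tilière, L. Rey. Classification of (non)-frustrated 2D Ising models in genus 1 on isoradial graphs. arXiv:2602.13526.
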